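# Exact lower-tail asymptotics for nonnegative quadratic forms with small diagonal in fat-tailed random variables

Claude

*Autonomous unpublished manuscript*

## Abstract

For quadratic forms in fat-tailed random variables, Nagaev-type inequalities give upper bounds on tail probabilities. We determine the lower tail of a positive semidefinite form up to a factor $1+o(1)$. The variables are independent and standardized, with uniformly integrable squares, and the diagonal of the matrix satisfies explicit smallness conditions at the saddle point. The probability is then its Gaussian counterpart multiplied by an explicit factor, in a zone that can include probabilities of order $\exp(-n^c)$. For projections with constant diagonal and variables with $q\in(2,4]$ moments, the formula gives the optimal exponent for the zone in which the Gaussian approximation holds.

## 1. Introduction

Many second-order statistics have the form $\varepsilon^\top A\varepsilon$, where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ has independent coordinates with mean zero and variance one. In the sub-Gaussian case, their deviations are controlled by the inequality of Hanson and Wright (1971); see also Rudelson and Vershynin (2013). Fat tails were considered by Buterus and Sambale (2023) and in the note [S], which is our starting point. Theorem 2.1 of [S] implies that, for a symmetric diagonal-free $A$ and $y\gtrsim\mu_q|A|_F$,

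$$
P(|\varepsilon^\top A\varepsilon|\ge y)\lesssim \frac{\mu_q^{2q}}{y^q}\sum_j\Big(\sum_i a_{ij}^2\Big)^{q/2}+\exp\Big(-\frac{y}{C_q|A|_F}\Big),\tag{1}
$$

where $\mu_q=\max_i\|\varepsilon_i\|_q$ and $q\ge2$. The diagonal is estimated separately. The sharpness of (1) is tested in [S] by means of Theorem 1.9 of Nagaev (1979): for i.i.d. symmetric variables with regularly varying tails of index $\alpha>2$,

$$
P\Big(\sum_i\varepsilon_i\ge y\Big)\sim 1-\Phi(y/\sqrt n)+nP(\varepsilon_1\ge y),\qquad y\ge\sqrt n.\tag{2}
$$

We seek a formula as precise as (2) for $P(\varepsilon^\top A\varepsilon\le t)$ when $A$ is positive semidefinite. This is the probability that a variance estimator is too small, or that a random vector is close to a subspace. Treating the diagonal separately loses the order of magnitude here. A large coordinate can make the off-diagonal part very negative, but it increases the diagonal part at the same time.

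Earlier work is of three kinds. First, there are upper bounds for lower tails under weak assumptions. Examples are the small-ball bounds of Rudelson and Vershynin (2015) and Li et al. (2026, Lemma B.2), and the inequality of Oliveira (2016) for sample covariance matrices. Second, invariance principles compare $\varepsilon^\top A\varepsilon$ with a Gaussian form (Rotar', 1979; Götze and Tikhomirov, 2002). Their errors are additive, so they do not evaluate very small probabilities. Third, there are results with small relative error. Those of Fang et al. (2021) and Fang and Koike (2022) concern moderate deviations under exponential moments. Lifshits (1997) found exact lower tails for weighted series of i.i.d. positive variables. This concerns diagonal matrices and, by rotation, Gaussian forms. We know of no such result for general matrices and fat tails.

Our main theorem assumes uniformly integrable squares and the diagonal conditions stated in Section 2. It needs no symmetry, density or moment of order above two. For i.i.d. variables with regularly varying tails of index $\alpha\in(2,4)$, it implies

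$$
P(\varepsilon^\top A\varepsilon\le t)=P(g^\top Ag\le t)\exp\Big\{(c_\alpha+o(1))\sum_iP(r_i\varepsilon_i^2>1)+o(1)\Big\}.
$$

Here $g$ is standard Gaussian, and the $r_i$ are the diagonal entries of $\lambda A(I+\lambda A)^{-1}$ at the saddle point $\lambda$. The expected number of large coordinates, which is an additive term in (2), now appears in the exponent. The theorem itself identifies the exponent up to $o(1)$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral norm. Inequalities between symmetric matrices refer to the positive semidefinite order. Limits are taken as $n\to\infty$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the coordinate index.

## 2. Main Result

For each $n$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^2=1$. Their laws may depend on $n$. We assume throughout that

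$$
\lim_{T\to\infty}\sup_{n,i}E\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>T\}=0.\tag{3}
$$

This holds for samples from any fixed standardized law, and whenever $\mu_q=O(1)$ for some $q>2$. Let $A=A_n\neq0$ be positive semidefinite, and let $g\sim N(0,I_n)$. For $\lambda=\lambda_n>0$, set

$$
R=(r_{ij})=\lambda A(I+\lambda A)^{-1},\qquad r_i=r_{ii},\qquad D=|R|_F.
$$

Let $\Delta_i$ be the law of $\varepsilon_i$ minus the standard normal law. The correction to the Gaussian tail has two terms:

$$
\begin{aligned}
K_1&=\sum_i\Big\{Ee^{-r_i\varepsilon_i^2/2}-(1+r_i)^{-1/2}\Big\},\\
K_2&=\frac12\sum_{i,j}\iint e^{-(r_ix^2+r_jy^2)/2}\big(e^{-r_{ij}xy}-1\big)\,\Delta_i(dx)\Delta_j(dy).
\end{aligned}\tag{4}
$$

To measure their size, put $\eta_i(x)=E\varepsilon_i^2\min(1,|x\varepsilon_i|)$ and

$$
L=\sum_iE\min(r_i\varepsilon_i^2,r_i^2\varepsilon_i^4),\qquad \Theta=\sum_ir_i\,\eta_i(\sqrt{r_i})^2.
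$$

We shall see that $|K_1|\lesssim L$ and $|K_2|\lesssim\Theta\le L$. Our basic condition on the diagonal is

$$
\lambda\max_ia_{ii}\to0,\qquad \lambda^2\sum_ia_{ii}^2=O(1),\qquad \Theta=O(1).\tag{5}
$$

**Theorem 2.1.** *Let $0<t=t_n<\operatorname{tr}A$, and let $\lambda>0$ be the unique solution of*

$$
\operatorname{tr}\big[A(I+\lambda A)^{-1}\big]=t.\tag{6}
$$

*Assume (3), (5), $\liminf D>0$ and $L=o(D)$. Then*

$$
P(\varepsilon^\top A\varepsilon\le t)=(1+o(1))\,e^{K_1+K_2}\,P(g^\top Ag\le t).\tag{7}
$$

The lower bound on $D$ only removes the center of the distribution. Indeed, $\operatorname{tr}A-t\le\lambda|A|_F^2$, so $t\le\operatorname{tr}A-|A|_F$ implies $\lambda|A|_F\ge1$ and $D\ge1/2$. Since $r_i\le\lambda a_{ii}$, the last condition in (5) follows from the second when $\mu_3=O(1)$. If $\mu_4=O(1)$ and $D\to\infty$, then $L=o(D)$ follows as well. In general, $K_1$ can grow like a power of $n$.

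**Corollary 2.2.** *Assume (3), (6) and $\liminf D>0$. If*

$$
\sum_iE\min(\lambda a_{ii}\varepsilon_i^2,\lambda^2a_{ii}^2\varepsilon_i^4)\to0,
$$

*then $P(\varepsilon^\top A\varepsilon\le t)\sim P(g^\top Ag\le t)$. When $\mu_q=O(1)$ for some $2<q\le4$, it suffices that $\sum_i(\lambda a_{ii})^{q/2}\to0$.*

**Corollary 2.3.** *Under the assumptions of Theorem 2.1, let the $\varepsilon_i$ have a common law that does not depend on $n$. Write*

$$
\Lambda=\log\frac{P(\varepsilon^\top A\varepsilon\le t)}{P(g^\top Ag\le t)}.
$$

*(a) If $E\varepsilon_1^4<\infty$, then*

$$
\Lambda=\frac{E\varepsilon_1^4-3}{8}\sum_ir_i^2-(E\varepsilon_1^3)^2\sum_{i,j}\Big(\frac{r_ir_{ij}r_j}{8}+\frac{r_{ij}^3}{12}\Big)+o(1).
$$

*(b) If $E\varepsilon_1^4=\infty$, then $\Lambda\to0$ if and only if $L\to0$.*

*(c) If $P(|\varepsilon_1|>x)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$, then*

$$
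\Lambda=(c_\alpha+o(1))\sum_iP(r_i\varepsilon_1^2>1)+o(1),\qquad c_\alpha=2^{-\alpha/2}|\Gamma(1-\alpha/2)|.
$$

*Remark 1.* The following example shows that Corollary 2.2 is sharp. Let $A$ be a projection of rank $d\to\infty$ with $a_{ii}=d/n$, and let $t=\theta d$ for a fixed $\theta\in(0,1)$. Then

$$
\lambda=\theta^{-1}-1,\qquad R=(1-\theta)A,\qquad D=(1-\theta)\sqrt d.
$$

The Gaussian probability $P(\chi_d^2\le\theta d)$ is exponentially small in $d$. With $q\in(2,4]$ bounded moments, it is asymptotically exact for $d=o(n^{1-2/q})$.

Now take i.i.d. variables with $P(|\varepsilon_1|>x)\sim c_0x^{-\alpha}$, where $2<\alpha<4$. If $d/n^{1-2/\alpha}\to\gamma\in(0,\infty)$, then $L=O(1)$ and

$$
\frac{P(\varepsilon^\top A\varepsilon\le\theta d)}{P(\chi^2_d\le\theta d)}\to\exp\big\{c_0c_\alpha[(1-\theta)\gamma]^{\alpha/2}\big\}>1.
$$

Taking $\alpha$ slightly above $q$ shows that the exponent $1-2/q$ cannot be increased when $q<4$. For $q=4$, apply part (a) with $d\asymp\sqrt n$ and a symmetric law with $E\varepsilon_1^4\ne3$.

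Formula (7) remains valid well beyond this threshold. For $2<\alpha<3$, both $\Theta$ and $L^2/D^2$ have order $n(d/n)^{\alpha-1}$, so it holds for $d=o(n^{(\alpha-2)/(\alpha-1)})$. For $3<\alpha<4$, it holds for $d=O(\sqrt n)$.

*Remark 2.* The order of the matrix plays no role in the proofs. Corollary 2.2 therefore extends to trace-class matrices, by taking finite sections and levels arbitrarily close to $t$, and using continuity of the Gaussian distribution function.

As in [S], consider a linear process $X_k=\sum_{j\ge0}c_j\varepsilon_{k-j}$ with $\sum_j|c_j|<\infty$. Assume that the innovations are i.i.d. with $q\in(2,4]$ moments, and that $\sigma_\infty^2=(\sum_jc_j)^2>0$. Divide $n=dN$ observations into $d$ consecutive blocks of length $N\to\infty$. The batch-means estimator $\hat\sigma^2$ is the sum of the squared block sums, divided by $n$.

Summability of the autocovariances shows that its matrix has $d$ nonzero eigenvalues, all equal to $(\sigma_\infty^2+o(1))/d$. Also $a_{ii}\lesssim1/n$. At $t=\theta\sigma_\infty^2$, with $\theta\in(0,1)$ fixed, we have $\lambda\asymp d$. Hence, for $d=o(n^{1-2/q})$, the probability $P(\hat\sigma^2\le\theta\sigma_\infty^2)$ is asymptotically the same as for Gaussian innovations.

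The condition $L=o(D)$ makes the displacement of the saddle point negligible. The next theorem accounts for this displacement and requires only $L=o(D^2)$. In it, $K_1$ is regarded as a function of $\lambda$.

**Theorem 2.4.** *Assume (3). Let $\lambda$ be any sequence for which (5) holds, $D\to\infty$ and $L=o(D^2)$. Then, uniformly in $t\in\mathbb R$,*

$$
P(\varepsilon^\top A\varepsilon\le t)=\frac{e^{\lambda t/2+K_1+K_2}}{\sqrt\pi\,D\det(I+\lambda A)^{1/2}}
\left\{\exp\Big(-\frac{(\lambda t-\operatorname{tr}R+2\lambda K_1'(\lambda))^2}{4D^2}\Big)+o(1)\right\}.\tag{8}
$$

*Remark 3.* Both theorems force $\sum_ir_i^2=o(D^2)$. They therefore exclude forms such as $\sum_i\varepsilon_i^2$, whose diagonal accounts for a fixed proportion of the fluctuations. We also do not claim that the second condition in (5) is necessary, particularly when $\lambda\rho(A)\to\infty$.

## 3. Proof

We first evaluate the Laplace transform of the form. We then prove a local limit theorem under the exponentially tilted law, for which the coordinates are dependent.

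The first step uses the Gaussian representation and domination argument familiar from Coulomb gases (Fröhlich and Park, 1978; Kennedy, 1983). The terms in (4) are analogous to the cluster terms of Mayer (1950). For related determinant limits of partition functions, see Delgadino et al. (2026). In the second step we introduce a Gaussian component by moment matching, an idea also used for Wigner matrices by Erdős et al. (2010). Our construction has a fourth-order error even when the third moment is infinite.

We need two facts about Gaussian vectors.

**Lemma 3.1.** *Let $V=V_n:\mathbb R^n\to\mathbb C$ be $C^2$. Suppose that $E|\nabla V(g)|^2=O(1)$ and that the Hessians of $\operatorname{Re}V$ and $\operatorname{Im}V$ tend to zero uniformly in spectral norm. Put $\bar V=V(g)-EV(g)$. Then $\limsup Ee^{p|\bar V|}<\infty$ for each $p>0$, and*

$$
Ee^{\bar V}=\exp(E\bar V^2/2)+o(1).
$$

*Proof.* Let $F$ be a fixed real linear combination of $\operatorname{Re}V$ and $\operatorname{Im}V$. The function $|\nabla F|$ has bounded mean and Lipschitz constant $o(1)$. By Gaussian concentration, $\limsup Ee^{p|\nabla F|^2}<\infty$ for every $p$. The first assertion follows from the Maurey–Pisier inequality (Pisier, 1986),

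$$
Ee^{p(F-EF)}\le Ee^{\pi^2p^2|\nabla F|^2/8}.
$$

By Theorem 2.2 of Chatterjee (2009), the total variation distance between $F(g)$ and a normal variable with the same mean and variance is at most

$$
2\sqrt5\,(E|\nabla F|^4)^{1/4}(E\rho(\nabla^2F)^4)^{1/4}/\operatorname{Var}F.
$$

Consider a subsequence along which the covariance matrix of $(\operatorname{Re}\bar V,\operatorname{Im}\bar V)$ converges. Each linear combination converges to a normal law, which is degenerate if its variance tends to zero. The vector thus has a Gaussian limit, and uniform integrability gives the second assertion. ∎

**Lemma 3.2.** *If $\Psi\ge0$ is a characteristic function on $\mathbb R^n$, then for $b\ne0$ and $\delta>0$,*

$$
E\Psi(g)\mathbf 1\{|b^\top g|>\delta\}\le2e^{-\delta^2/(2|b|^2)}E\Psi(g).
$$

*Proof.* Let $\Psi$ be the characteristic function of $U$. Then $E\Psi(g+y)=Ee^{\mathrm iy^\top U-|U|^2/2}\le E\Psi(g)$. Therefore

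$$
E\Psi(g)e^{y^\top g}=e^{|y|^2/2}E\Psi(g+y)\le e^{|y|^2/2}E\Psi(g).
$$

Apply Markov's inequality with $y=\pm\delta b/|b|^2$. ∎

From now on, replace $(A,t)$ by $(\lambda A,\lambda t)$, so that $\lambda=1$. Let $B=A^{1/2}$ have columns $b_i$, and write

$$
a_i=a_{ii}=|b_i|^2,\qquad Q=|B\varepsilon|^2,\qquad Z(z)=Ee^{-zQ/2}.
$$

We collect some elementary estimates. The function $\eta_i$ is increasing in $|x|$, and

$$
\tfrac38\min(1,|x|)\le\eta_i(x)\le1,\qquad \eta_i(ux)\le\max(1,|u|)\eta_i(x),\qquad \lim_{x\to0}\sup_{n,i}\eta_i(x)=0.\tag{9}
$$

The lower bound uses $E\varepsilon_i^2\mathbf 1\{|\varepsilon_i|\ge1/2\}\ge3/4$, and the limit uses (3). Put

$$
\ell_i(r)=E\min(r\varepsilon_i^2,r^2\varepsilon_i^4),\qquad k_i(r)=E\big(e^{-r\varepsilon_i^2/2}-1+r\varepsilon_i^2/2\big).
$$

The Cauchy–Schwarz inequality gives $\ell_i(r)\ge r\eta_i(\sqrt r)^2\gtrsim\min(r,r^2)$. Thus $\sum_ir_i^2\lesssim\Theta\le L$. Direct calculation gives

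$$
k_i\asymp\ell_i,\qquad r|k_i'(r)|+r^2|k_i''(r)|\lesssim\ell_i(r),\qquad 0\le k_i'(r)\le\eta_i(\sqrt r),\tag{10}
$$

$$
K_1=\sum_ik_i(r_i)-\sum_i\big\{(1+r_i)^{-1/2}-1+r_i/2\big\}=\sum_ik_i(r_i)+O\Big(\sum_ir_i^2\Big).\tag{11}
$$

In particular, $|K_1|\lesssim L$.

Let $\varphi_i$ be the characteristic function of $\varepsilon_i$, and let $w_i(x)=\varphi_i(x)-e^{-x^2/2}$. Since $|\varphi_i''+1|\le2\eta_i$ and $w_i(0)=w_i'(0)=0$,

$$
|w_i''(x)|\lesssim\eta_i(x),\qquad |w_i'(x)|\lesssim|x|\eta_i(x),\qquad |w_i(x)|\lesssim x^2\eta_i(x).\tag{12}
$$

Set $\xi=R^{1/2}g$ and $W=\sum_iw_i(\xi_i)$. As $w_i$ is the Fourier transform of $\Delta_i$, Fubini's theorem yields

$$
K_1=EW,\qquad K_2=\tfrac12E(W-EW)^2.\tag{13}
$$

For a function $F=\sum_if_i(\xi_i)$, the Gaussian Poincaré inequality and $R\le I$ imply

$$
E|F-EF|^2\le E|\nabla_gF|^2\le\sum_iE|f_i'(\xi_i)|^2.\tag{14}
$$

Together with (9) and (12), this shows that $|K_2|\lesssim\Theta$.

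**Proposition 3.3.** *Under (3) and (5), with $\lambda=1$,*

$$
Z(1)=\det(I+A)^{-1/2}e^{K_1+K_2+o(1)},\tag{15}
$$

$$
\sup_{v\in\mathbb R^n}Ee^{-|B\varepsilon+v|^2/2}\lesssim\det(I+A)^{-1/2}e^{K_1}.\tag{16}
$$

*Proof.* We start from the identity

$$
Ee^{-|B\varepsilon+v|^2/2}=E\,e^{\mathrm iv^\top g}\prod_i\varphi_i(b_i^\top g).\tag{17}
$$

Let $\delta=(\max_ia_i)^{1/4}\to0$ and $\Omega=\{\max_i|b_i^\top g|\le\delta\}$. Indices with $a_i=0$ can be ignored. Since $\delta^2/a_i\ge a_i^{-1/2}$,

$$
\sum_ie^{-\delta^2/(2a_i)}\lesssim\sum_ia_i^3\to0.\tag{18}
$$

*Step 1: the integral over $\Omega$.* For $|x|\le\delta$, define $v_i(x)=\log\varphi_i(x)+x^2/2$. This is possible for large $n$ because $|\varphi_i(x)-1|\le x^2/2$. On this interval,

$$
v_i''=\varphi_i''+1+O(x^2)=w_i''+O(x^2),\qquad v_i=\log(1+e^{x^2/2}w_i).
$$

Consequently $|v_i-w_i|\lesssim x^4\eta_i(\delta)$ and $|v_i'-w_i'|\lesssim|x|^3$ there.

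Extend $v_i$ to a $C^2$ function whose second derivative is constant on each of the two remaining half-lines. Then $|v_i''(x)|\lesssim\eta_i(\min(|x|,\delta))$ on $\mathbb R$. Outside $[-\delta,\delta]$ we use the bounds $|v_i|+|w_i|\lesssim x^2$ and $|v_i'|+|w_i'|\lesssim|x|$, together with

$$
E\xi_i^2\mathbf 1\{|\xi_i|>\delta\}\lesssim r_i^4/\delta^6\le\delta^2a_i^2.
$$

Because $\sum_ia_i^2=O(1)$, it follows that

$$
\sum_iE|(v_i-w_i)(\xi_i)|+\sum_iE|(v_i'-w_i')(\xi_i)|^2\to0.
$$

Let $V=\sum_iv_i(\xi_i)$. By (13) and (14),

$$
EV=K_1+o(1),\qquad \tfrac12E(V-EV)^2=K_2+o(1),\qquad E|\nabla_gV|^2\lesssim\Theta.
$$

The Hessian of $V$ is $R^{1/2}\operatorname{diag}(v_i''(\xi_i))R^{1/2}$, which tends to zero uniformly by (9). Lemma 3.1 gives $Ee^V=e^{K_1}(e^{K_2}+o(1))$ and $E|e^V|^2\lesssim e^{2K_1}$. Moreover, $P(\max_i|\xi_i|>\delta)\to0$ by (18).

Under the Gaussian law tilted by $e^{-g^\top Ag/2}$, the vector $Bg$ has covariance $R$. Hence

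$$
\begin{aligned}
E\mathbf 1_\Omega\prod_i\varphi_i(b_i^\top g)&=\det(I+A)^{-1/2}Ee^V\mathbf 1\{\max_i|\xi_i|\le\delta\}\\
&=\det(I+A)^{-1/2}e^{K_1}(e^{K_2}+o(1)).
\end{aligned}\tag{19}
$$

*Step 2: the complement of $\Omega$.* Let $\varepsilon_i^*$ equal zero with probability $1/2$, and otherwise equal the difference of two independent copies of $\varepsilon_i$. Its characteristic function is

$$
\varphi_i^*=\tfrac12(1+|\varphi_i|^2)=\operatorname{Re}\varphi_i+\tfrac12|1-\varphi_i|^2\ge|\varphi_i|.
$$

These variables are standardized and satisfy (3), with $\eta_i^*\le8\eta_i$. By (13), their first correction term is $K_1+O(\sum_ir_i^2)=K_1+O(1)$.

Put $\Psi(g)=\prod_i\varphi_i^*(b_i^\top g)$. Lemma 3.2 and (18) give $E\Psi\mathbf 1_{\Omega^c}=o(E\Psi)$. Applying (19) to the $\varepsilon_i^*$, we obtain

$$
E\Psi\lesssim\det(I+A)^{-1/2}e^{K_1}.
$$

By (17), this proves (16). It also shows that the contribution of $\Omega^c$ to (17) is $o(\det(I+A)^{-1/2}e^{K_1})$. Since $K_2=O(1)$, (15) follows from (19). ∎

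Proposition 3.3 holds along every admissible sequence. It is therefore uniform over families that satisfy (3) and (5) uniformly. We use this to obtain the decay needed for Fourier inversion.

**Proposition 3.4.** *Assume (3) and (5), with $\lambda=1$. For every $s_0>0$ there is a constant $C$ such that, for all large $n$,*

$$
|Z(1+\mathrm is)|\le\frac{CZ(1)}{1+s^2D^2},\qquad |s|\le s_0.\tag{20}
$$

*Proof.* Write $z=1+\mathrm is$. Constants in this proof may depend on $s_0$.

*Step 1: a path of distributions.* By (3), there is a fixed $T$ such that $P(|\varepsilon_i|\le T)\ge1/2$ and the conditional law $\pi_i$ of $\varepsilon_i$ on this event has variance at least $1/2$. Let $\pi_i'$ be the two-point law with the same first and third moments as $\pi_i$, and with variance smaller by $1/4$.

The centered atoms of a two-point law with variance $m_2$ and third central moment $m_3$ are the roots of $x^2-(m_3/m_2)x-m_2$. Thus $\pi_i'$ exists and has uniformly bounded support. The signed measure $\nu_i=4(\pi_i'-\pi_i)$ has moments $0,0,-1,0$ of orders $0,1,2,3$.

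For $0\le\tau\le1/8$, the measure $\operatorname{Law}(\varepsilon_i)+\tau\nu_i$ is a probability law with mean zero and variance $1-\tau$. Let $\varepsilon_i^\tau$ be independent with these laws, and put $S_\tau=B\varepsilon^\tau$. We restore the missing variance by Gaussian smoothing:

$$
f_\tau(x)=Ee^{-z|x+\sqrt\tau Bg|^2/2}=\det(I+z\tau A)^{-1/2}e^{-x^\top Nx/2},\qquad N=z(I+z\tau A)^{-1}.
$$

Let $Z_\tau=Ef_\tau(S_\tau)$, so that $Z_0=Z(z)$. Define $F_i(y)=Ef_\tau(S_\tau-\varepsilon_i^\tau b_i+yb_i)$. The heat equation $\partial_\tau f_\tau=\frac12\sum_i\partial_{b_i}^2f_\tau$ gives

$$
\frac{dZ_\tau}{d\tau}=\sum_i\Big\{\int F_i\,d\nu_i+\frac12EF_i''(\varepsilon_i^\tau)\Big\}.
$$

By Taylor's formula, the first term in braces is $-F_i''(0)/2+O(\|F_i^{(4)}\|_\infty)$. The second is $F_i''(0)/2+O(\|F_i^{(4)}\|_\infty)$, which uses only the mean and variance of $\varepsilon_i^\tau$. Therefore

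$$
|dZ_\tau/d\tau|\lesssim\sum_i\|F_i^{(4)}\|_\infty.\tag{21}
$$

*Step 2: the fourth derivatives.* Let $H=\operatorname{Re}N$ and

$$
M_\tau=|\det(I+z\tau A)|^{-1/2}\sup_vEe^{-|H^{1/2}S_\tau+v|^2/2}.
$$

Each eigenvalue of $N$ has modulus at most $|z|$ and argument between $0$ and $\arg z$. Hence $0<H\le|z|I$ and $\rho(H^{-1}\operatorname{Im}N)\le|z|$. Differentiation gives

$$
\big|\partial_{b_i}^4e^{-x^\top Nx/2}\big|\lesssim\big(a_i^2+|b_i^\top Nx|^4\big)e^{-x^\top Hx/2}.
$$

The real and imaginary parts of $b_i^\top Nx$ each have the form $|b_i|\,u^\top Hx$, with $u$ independent of $x$ and $|u|\le|z|$. For such $u$,

$$
(u^\top Hx)^4e^{-x^\top Hx/2}\lesssim e^{-(x+u)^\top H(x+u)/2}+e^{-(x-u)^\top H(x-u)/2}.
$$

The coordinate omitted in $F_i$ can be restored at a bounded cost, because Jensen's inequality gives

$$
e^{-|H^{1/2}x|^2/2}\le e^{b_i^\top Hb_i/2}\,Ee^{-|H^{1/2}(x+\varepsilon_i^\tau b_i)|^2/2}.
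$$

Thus $\|F_i^{(4)}\|_\infty\lesssim a_i^2M_\tau$. Also $|Z_\tau|\le M_\tau$. By (5) and (21),

$$
|Z(z)|\le M_{1/8}+C\int_0^{1/8}M_\tau\,d\tau.\tag{22}
$$

*Step 3: decay of $M_\tau$.* We apply (16) to the variables $\varepsilon_i^\tau/\sqrt{1-\tau}$ and the matrix $\tilde A=(1-\tau)AH$. Write

$$
\tilde A(I+\tilde A)^{-1}=(1-\tau)\hat R.
$$

All these matrices are functions of $A$. For an eigenvalue $\sigma$ of $A$, put $\beta=\tau\sigma$. The corresponding eigenvalue of $H$ is

$$
h=h_0+\frac{s^2\beta}{(1+\beta)\{(1+\beta)^2+s^2\beta^2\}},\qquad h_0=\frac1{1+\beta}.\tag{23}
$$

That of $\hat R$ is $p(h)=\sigma h/(1+(1-\tau)\sigma h)$. We have $p(h_0)=\sigma/(1+\sigma)$ and $h_0\le h\le(1+s^2)h_0$. Consequently

$$
R\le\hat R\le(1+s^2)R,\qquad \tilde A\le(1+s^2)A.
$$

The measures $\nu_i$ have uniformly bounded support and total variation. By (9), the $\eta$-functions of the new variables are therefore at most $C\eta_i$. Hence (3) and (5) hold uniformly in $\tau$ and $s$.

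Let $\tilde K_1$ be the new first correction term. Formula (11), followed by (10) and (9), gives

$$
\tilde K_1=\sum_ik_i(\hat r_{ii})+O(1)\le K_1+o(1)\operatorname{tr}(\hat R-R)+O(1).\tag{24}
$$

For the determinant, the inequality $1-x-y\le(1-x)e^{-y}$, valid for $0\le x\le1$ and $y\ge0$, yields

$$
\frac1{1+(1-\tau)\sigma h}=1-(1-\tau)p(h)\le\frac{1+\beta}{1+\sigma}\,e^{-(1-\tau)(p(h)-p(h_0))}.
$$

Combine this with (15), (16), (24) and $1-\tau\ge7/8$. For large $n$,

$$
M_\tau\lesssim Z(1)\prod_\sigma\Big(1+\frac{s^2\beta^2}{(1+\beta)^2}\Big)^{-1/4}e^{-(p(h)-p(h_0))/4}.
$$

If $\beta>1$, the first factor is at most $e^{-cs^2}$. If $\beta\le1$, then (23) shows that

$$
p(h)-p(h_0)=\frac{\sigma(h-h_0)}{(1+(1-\tau)\sigma h)(1+(1-\tau)\sigma h_0)}\ge\frac{c\tau s^2\sigma^2}{(1+\sigma)^2}.
$$

Since $D^2=\sum_\sigma\sigma^2/(1+\sigma)^2$, we obtain $M_\tau\lesssim Z(1)e^{-c\tau s^2D^2}$. Substitution in (22) proves (20). ∎

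*Proof of Theorem 2.4.* For $u\in[1/2,2]$, let $R(u)$, $K_1(u)$ and $K_2(u)$ be the quantities associated with $uA$. We have

$$
\min(1,u)R\le R(u)\le\max(1,u)R,
$$

so Proposition 3.3 applies uniformly in $u$. The spectral decomposition gives $|r_i'(u)|+|r_i''(u)|\lesssim r_i$. By (10) and (11),

$$
|K_1(u)|+|K_1'(u)|+|K_1''(u)|\lesssim L.\tag{25}
$$

We also need continuity of $K_2$. Put $\xi^u=R(u)^{1/2}g$ and $W_u=\sum_iw_i(\xi_i^u)$. Since $(R(u)^{1/2}-R^{1/2})^2\le(u-1)^2R$, we have $E(\xi_i^u-\xi_i)^2\le(u-1)^2r_i$. By (12),

$$
|w_i'(\xi_i^u)-w_i'(\xi_i)|\lesssim|\xi_i^u-\xi_i|\,\eta_i(|\xi_i^u|+|\xi_i|).
$$

Using (9) and Gaussian moments, we get $E|\nabla_gW_u-\nabla_gW_1|^2\lesssim(u-1)^2\Theta$. The Poincaré inequality and (13) then give

$$
|K_2(u)-K_2(1)|\lesssim|u-1|\Theta.\tag{26}
$$

Let $P^*$ have density $e^{-Q/2}/Z(1)$ with respect to $P$. Set $m=\operatorname{tr}R-2K_1'(1)$ and $Y=(Q-m)/2$. For fixed $y\in\mathbb R$, formulas (15), (25) and (26) imply

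$$
\log E^*e^{-yY/D}=\frac{y\operatorname{tr}R}{2D}-\frac12\log\det\Big(I+\frac yDR\Big)+O(L/D^2)+o(1)\to\frac{y^2}4.
$$

By the continuity theorem for moment generating functions, $Y/D$ converges to $N(0,1/2)$ under $P^*$. Proposition 3.4 gives

$$
|E^*e^{\mathrm isY/D}|\le\frac C{1+s^2},\qquad |s|\le s_0D.
$$

Let $\chi$ be continuous and integrable, with compactly supported Fourier transform $\hat\chi$. Fourier inversion and dominated convergence show that, uniformly in $x$,

$$
\begin{aligned}
D\,E^*\chi(Y-x)&=\frac1{2\pi}\int\hat\chi(s/D)e^{-\mathrm isx/D}E^*e^{\mathrm isY/D}\,ds\\
&=\frac{e^{-x^2/D^2}}{\sqrt\pi}\int\chi+o(1).
\end{aligned}\tag{27}
$$

The function $\chi_0(y)=e^y\mathbf 1\{y\le0\}$ has majorants and minorants in this class whose integrals are arbitrarily close to $1$ (Graham and Vaaler, 1981). Thus (27) also holds for $\chi_0$. Finally,

$$
P(Q\le t)=Z(1)e^{t/2}E^*\chi_0\big((Q-t)/2\big).\tag{28}
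$$

Taking $x=(t-m)/2$ and using (15) proves (8). ∎

*Proof of Theorem 2.1.* With our normalization, $t=\operatorname{tr}R$. By passing to subsequences, it suffices to consider two cases.

*Case 1: $D\to\infty$.* By (25), $K_1'(1)=O(L)=o(D)$, so the expression in braces in (8) tends to $1$. Theorem 2.4 also applies to $g$. Indeed, for Gaussian coordinates both $L$ and $\Theta$ are $O(\sum_ir_i^2)=O(1)$, and $K_1=K_2=0$. Dividing the two formulas gives (7).

*Case 2: $D$ has a finite positive limit.* Now $L\to0$, so $K_1(u)$ and $K_2(u)$ tend to zero on $[1/2,2]$. By Proposition 3.3,

$$
Z(u)\det(I+uA)^{1/2}\to1,\qquad 1/2\le u\le2.\tag{29}
$$

For Gaussian coordinates, the tilted law of $(Q-t)/2$ is that of $\frac12\sum_j\rho_j(g_j^2-1)$, where $1>\rho_1\ge\rho_2\ge\cdots$ are the eigenvalues of $R$. Pass to a subsequence along which each $\rho_j$ has a limit $\rho_j^\infty$. These laws converge to that of

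$$
Y_\infty=\tfrac12\sum_j\rho_j^\infty(g_j^2-1)+G_0,
$$

where $G_0$ is an independent centered normal variable, possibly zero. The variable $Y_\infty$ has mean zero and variance $\lim D^2/2>0$, and it has no atoms.

The moment generating functions are uniformly bounded on $[-3/4,3/4]$, so they converge on $[-1/2,1/2]$. By (29), the tilted law of $(Q-t)/2$ for the original coordinates has the same limit. In both models, the expectation in (28) therefore converges to $E\chi_0(Y_\infty)>0$. The ratio of the probabilities tends to $1$, as required. ∎

*Proof of Corollary 2.2.* The assumption says that $\sum_i\ell_i(a_i)\to0$. Since $\ell_i(a)\gtrsim\min(a,a^2)$, we have $\sum_ia_i^2\to0$. Since $r_i\le a_i$, we also have $\Theta\le L\to0$. Theorem 2.1 applies, with $K_1+K_2\to0$. For the last assertion, use $\min(x,x^2)\le x^{q/2}$. ∎

*Proof of Corollary 2.3.* We omit the index from $w_i,k_i,\ell_i$ and $\eta_i$.

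(a) As $r\to0$,

$$
Ee^{-r\varepsilon_1^2/2}-(1+r)^{-1/2}=(E\varepsilon_1^4-3)r^2/8+o(r^2),
$$

which evaluates $K_1$. Next, $w'(x)=-\mathrm i(E\varepsilon_1^3)x^2/2+O(|x|^3)$ on $\mathbb R$. By (14) and $\sum_ir_i^3\to0$, replacing $W$ with $-\mathrm i(E\varepsilon_1^3)\sum_i\xi_i^3/6$ changes $K_2$ by $o(1)$. The result follows from $E\xi_i^3\xi_j^3=9r_ir_{ij}r_j+6r_{ij}^3$.

(b) Here $\ell(r)/r^2\to\infty$ as $r\to0$. For every $T$, the Cauchy–Schwarz inequality gives

$$
\eta(\sqrt r)\le T\sqrt r+\big(E\varepsilon_1^2\mathbf 1\{|\varepsilon_1|>T\}\big)^{1/2}\big(\ell(r)/r\big)^{1/2}.
$$

Thus $r\eta(\sqrt r)^2=o(\ell(r))$, and $\Theta=o(L)$. By (10) and (11),

$$
K_1+K_2=(1+o(1))\sum_ik(r_i)\asymp L.\tag{30}
$$

The assertion follows from (7).

(c) Write

$$
k(r)=\frac12\int_0^\infty(1-e^{-u/2})P(r\varepsilon_1^2>u)\,du.
$$

For a fixed large $x_0$, the range $u\le x_0r$ contributes $O(r^2)=o(P(r\varepsilon_1^2>1))$. On the remaining range, Potter's bounds for regularly varying functions justify dominated convergence. Hence

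$$
\frac{k(r)}{P(r\varepsilon_1^2>1)}\to\frac12\int_0^\infty(1-e^{-u/2})u^{-\alpha/2}\,du=c_\alpha.
$$

Substitute this in (30) and apply (7). ∎

## References

[S] The source note, on Nagaev-type probability and Rosenthal-type moment inequalities for quadratic forms in random variables with fat tails.

Buterus, P., Sambale, H., 2023. Some notes on moment inequalities for heavy-tailed distributions. arXiv:2308.14410.

Chatterjee, S., 2009. Fluctuations of eigenvalues and second order Poincaré inequalities. Probability Theory and Related Fields 143, 1–40.

Delgadino, M. G., Gvalani, R., Rosenzweig, M., 2026. Sharp mean-field estimates for diffusive log/Riesz gases in the Hilbert–Schmidt regime. arXiv:2609.02743.

Erdős, L., Péché, S., Ramírez, J., Schlein, B., Yau, H.-T., 2010. Bulk universality for Wigner matrices. Communications on Pure and Applied Mathematics 63, 895–925.

Fang, X., Koike, Y., 2022. From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.

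Fang, X., Liu, S.-H., Shao, Q.-M., 2021. Cramér-type moderate deviation for quadratic forms with a fast rate. arXiv:2111.00679.

Fröhlich, J., Park, Y. M., 1978. Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems. Communications in Mathematical Physics 59, 235–266.

Götze, F., Tikhomirov, A., 2002. Asymptotic distribution of quadratic forms and applications. Journal of Theoretical Probability 15, 423–475.

Graham, S. W., Vaaler, J. D., 1981. A class of extremal functions for the Fourier transform. Transactions of the American Mathematical Society 265, 283–302.

Hanson, D., Wright, F., 1971. A bound on tail probabilities for quadratic forms in independent random variables. The Annals of Mathematical Statistics 42, 1079–1083.

Kennedy, T., 1983. Debye–Hückel theory for charge symmetric Coulomb systems. Communications in Mathematical Physics 92, 269–294.

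Li, Y., Pan, G., Zhou, W., 2026. When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Lifshits, M. A., 1997. On the lower tail probabilities of some random series. The Annals of Probability 25, 424–442.

Mayer, J. E., 1950. The theory of ionic solutions. The Journal of Chemical Physics 18, 1426–1436.

Nagaev, S., 1979. Large deviations of sums of independent random variables. The Annals of Probability 7, 745–789.

Oliveira, R. I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields 166, 1175–1194.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 167–241.

Rotar', V. I., 1979. Limit theorems for polylinear forms. Journal of Multivariate Analysis 9, 511–530.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability 18 (82), 1–9.

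Rudelson, M., Vershynin, R., 2015. Small ball probabilities for linear images of high-dimensional distributions. International Mathematics Research Notices 2015, 9594–9617.
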